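# A SHORT PROOF OF THE APPROXIMATION SCHEMES FOR TWO BICLUSTERING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *consensus submatrix problem* and the *bottleneck submatrix problem* ask for $l$ rows and $k$ columns of an $m\times n$ matrix such that, on these columns, the rows are close to a common vector. The first problem measures the sum of the Hamming distances, and the second their maximum. Wang, Lin, and Liu proved that both have polynomial time approximation schemes when the alphabet is fixed, $k=\Omega(n)$, and the optimal score is $\Omega(lk)$ or $\Omega(k)$, respectively. Their proof uses random sampling, linear programming, randomized rounding, and two derandomization arguments. We derive the same theorem, with the same time bounds, from two elementary lemmas. The rows are chosen by ranking them against a signed sum of a constant number of rows. The columns are then chosen by majority counts or by greedy swaps. Both algorithms are deterministic, and the proof uses neither probability nor linear programming.

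**Key words.** approximation algorithms, biclustering, local search, perceptron

**AMS subject classifications.** 68W25, 90C27, 92B05

## 1. Introduction

A microarray experiment produces a matrix with a row for each gene and a column for each condition. Related genes may behave alike under only some of the conditions. One therefore looks for a set of rows and a set of columns at the same time, a task known as biclustering [5]. This note concerns two formulations due to Wang, Lin, and Liu [14].

Let $A=(a_{i,j})$ be an $m\times n$ matrix over a fixed alphabet $\Sigma$, and let $1\le l<m$ and $1\le k<n$. It is convenient to treat a choice of $k$ columns, together with a vector on those columns, as one object. A *pattern* is a set $S$ of $k$ pairs $(j,a)\in\{1,\dots,n\}\times\Sigma$ whose columns $j$ are distinct. The distance from row $i$ to $S$ is the number of mismatches,
$$d_i(S)=|\{(j,a)\in S: a_{i,j}\ne a\}|.$$
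In both problems the input is $(A,l,k)$, and a solution consists of a set $P$ of $l$ rows and a pattern $S$.

1. *The consensus submatrix problem*: minimize the score $\sum_{i\in P}d_i(S)$. The optimum is denoted by $H_{opt}$.
2. *The bottleneck submatrix problem*: minimize the score $\max_{i\in P}d_i(S)$. The optimum is denoted by $d_{opt}$.

Both problems are NP-hard [14, Theorem 1]; we do not revisit that reduction. The main result of [14] is that each has a polynomial time approximation scheme (PTAS) under the following assumptions, where $c,c',c''$ are constants:

- $n\le ck$, for both problems;
- $H_{opt}\ge kl/c'$, for the consensus problem;
- $d_{opt}\ge k/c''$, for the bottleneck problem.

We give a short, self-contained proof of this result. Under these assumptions, and for $0<\delta\le1$, our deterministic algorithms achieve ratio $1+\delta$. They take time $n\,m^{O(1/\delta^2)}$ for the consensus problem and $n^{O(1)}m^{O(1/\delta^2)}$ for the bottleneck problem. These are the time bounds of the randomized algorithms in [14], so Theorems 2–5 of that paper are all recovered.

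Throughout, $\epsilon$ is the reciprocal of a positive integer, logarithms are to base 2, and $O(\cdot)$ hides the dependence on $c,c',c''$, and $|\Sigma|$.

**1.1. Relations to previous work.** The only earlier proof of this result that we know is the one in [14]. It samples $\Theta(\log m)$ columns, guesses the optimal vector on them, and selects rows using Chernoff bounds. For the bottleneck score it then solves a linear program, rounds the solution at random, and repairs the number of columns. Finally, the sampling is derandomized by walks on expanders [8], and the rounding by a technique from [10].

We retain three things from [14]: the plan of choosing rows before columns, the majority step for the consensus score, and exhaustive search when there are only $O(\log m)$ columns (a device also used in [10]). Lemma 1 replaces the sampling and its derandomization. Lemma 2 replaces the linear program, the rounding, the repair, and their derandomization.

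Both lemmas adapt known ideas. The proof of Lemma 1 is a perceptron argument [12]. Zhang [16] used such mistake bounds to obtain small covers for classes of linear functions, and the same decrease of a squared norm underlies the matrix decomposition of Frieze and Kannan [7]. Enumerating a constant number of input rows is also familiar from string problems in which no columns have to be selected [2, 10, 11]; see [3] for their variants with outliers.

The exponential potential in Lemma 2 comes from Raghavan's derandomized rounding [13], and Young [15] showed how such potentials can make solving the linear program unnecessary. Swaps guided by a smoothed objective were used for experimental design by Allen-Zhu, Li, Singh, and Wang [1] and by Lau and Zhou [9]. The latter work is the closest to Lemma 2: it too finds a good swap by averaging over swaps toward an optimal solution. Our pairing of two patterns is an easy case of Brualdi's exchange property [4], a standard tool in local search [6]. None of these results is needed as a black box.

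Section 2 treats the selection of rows and the consensus score. Section 3 adds the swaps needed for the bottleneck score.

## 2. The consensus submatrix problem

Once the rows are known, the consensus score is easy to minimize column by column. The main task is thus to produce a short list of row sets, one of which is nearly optimal.

Represent row $i$ by the 0/1 indicator vector $x_i\in\mathbb R^{n|\Sigma|}$ of the set $\{(j,a_{i,j}):1\le j\le n\}$. Represent a pattern $S$ by its indicator vector $s$ in the same space. Then
$$\|x_i\|^2=n,\qquad \|s\|^2=k,\qquad d_i(S)=k-\langle x_i,s\rangle. \tag{1}$$
We would like to rank the rows by $\langle x_i,s\rangle$ for an optimal $s$. It turns out that a short signed sum of rows ranks them almost as well.

Let $T=\lfloor n/(\epsilon^2k)\rfloor$. Let $U$ be the set of all sums of at most $T$ vectors from $\{\pm x_1,\dots,\pm x_m\}$, with repetitions and the empty sum allowed. If $n\le ck$, then
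$$|U|\le(2m+1)^T=m^{O(1/\epsilon^2)}. \tag{2}$$
For $u\in U$, let $P_u$ consist of the $l$ rows with the largest values of $\langle x_i,u\rangle$, with ties broken arbitrarily.

> **Algorithm 1 (consensus score)**
>
> **Input:** $A$, $l$, $k$, and $\epsilon$.
>
> **Step 1:** For every $u\in U$:
>
> (a) In each column, find a most frequent letter among the rows of $P_u$, and count the rows of $P_u$ that disagree with it.
>
> (b) Let $S_u$ consist of the $k$ columns with the smallest counts, each paired with its letter.
>
> **Step 2:** Return the solution $(P_u,S_u)$ of least consensus score.

The following lemma compares solutions row by row, so it serves for both scores.

**LEMMA 1.** *For every set $P^*$ of $l$ rows and every pattern $S^*$, there are a vector $u\in U$ and a bijection $\pi:P_u\to P^*$ such that*
$$d_i(S^*)\le d_{\pi(i)}(S^*)+2\epsilon k\qquad\text{for all } i\in P_u.$$

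*Proof.* Let $s$ be the indicator vector of $S^*$, and put $\eta=\epsilon k/n$. Start with $u=0$. As long as some $x\in\{\pm x_1,\dots,\pm x_m\}$ satisfies $\langle x,s-\eta u\rangle>\epsilon k$, add $x$ to $u$. Each such step satisfies
$$\|s-\eta(u+x)\|^2\le\|s-\eta u\|^2-2\eta\epsilon k+\eta^2n=\|s-\eta u\|^2-\frac{\epsilon^2k^2}{n}.$$
The squared norm starts at $k$ and is never negative, so the process stops after at most $T$ steps. The final $u$ therefore lies in $U$. By (1) and the stopping condition,
$$\bigl|\,k-d_i(S^*)-\eta\langle x_i,u\rangle\,\bigr|\le\epsilon k\qquad\text{for all } 1\le i\le m. \tag{3}$$

Let $\pi$ fix every row of $P_u\cap P^*$ and map $P_u\setminus P^*$ bijectively onto $P^*\setminus P_u$. By the choice of $P_u$, we have $\langle x_i,u\rangle\ge\langle x_{\pi(i)},u\rangle$ for all $i\in P_u$. Applying (3) to $i$ and to $\pi(i)$ gives
$$d_i(S^*)\le k-\eta\langle x_i,u\rangle+\epsilon k\le k-\eta\langle x_{\pi(i)},u\rangle+\epsilon k\le d_{\pi(i)}(S^*)+2\epsilon k.\qquad∎$$

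The process in this proof depends on $S^*$, but the algorithm never runs it. The algorithm simply tries every possible outcome $u$.

**THEOREM 1.** *Suppose that $n\le ck$. Algorithm 1 finds a solution of consensus score at most $H_{opt}+2\epsilon kl$ in time $n\,m^{O(1/\epsilon^2)}$. If also $H_{opt}\ge kl/c'$, it yields a PTAS with ratio $1+\delta$ and running time $n\,m^{O(1/\delta^2)}$ for $0<\delta\le1$.*

*Proof.* Apply Lemma 1 to an optimal solution $(P^*,S^*)$ and sum over $i\in P_u$. This shows that $(P_u,S^*)$ has score at most $H_{opt}+2\epsilon kl$. For fixed rows, the score is a sum of separate contributions from the chosen columns. Hence $S_u$ is a best pattern for $P_u$, and $(P_u,S_u)$ satisfies the same bound.

For each $u$, computing $u$ and $P_u$ takes time $O(nT+mn+m\log m)$. Steps 1(a) and 1(b) take time $O(mn)$, using counting sort. The time bound follows from (2). For the last assertion, take $\epsilon=1/\lceil 2c'/\delta\rceil$. ∎

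## 3. The bottleneck submatrix problem

The row sets $P_u$ can be used again, but the bottleneck score does not split over the columns. We therefore replace the maximum by a sum of exponentials and improve the pattern one pair at a time.

**Greedy swaps.** Fix a set $P$ of $l$ rows, put $q=1+\epsilon$, and define
$$\Phi(S)=\sum_{i\in P}q^{d_i(S)}.$$
A *swap* removes one pair from a pattern and inserts one pair, possibly the same one, so that the result is again a pattern. A *greedy swap* is a swap whose result has the least value of $\Phi$.

The analysis uses two inequalities:
$$q^{r}\le1+\epsilon r+\epsilon^2\quad\text{for } r\in\{-1,0,1\},\qquad\qquad 1+\epsilon r\le q^r\quad\text{for all } r\in\mathbb Z. \tag{4}$$
The first is immediate for $r=0,1$, and for $r=-1$ it follows from $(1+\epsilon)(1-\epsilon+\epsilon^2)=1+\epsilon^3$. The second is Bernoulli's inequality.

**LEMMA 2.** *Start from any pattern and make $k^2$ greedy swaps. The resulting pattern $\widehat S$ satisfies, for every pattern $S^*$,*
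$$\max_{i\in P}d_i(\widehat S)\le\max_{i\in P}d_i(S^*)+\lceil\epsilon k\rceil+\frac{\log(2l)}{\epsilon}.$$

*Proof.* Put $D=\max_{i\in P}d_i(S^*)+\lceil\epsilon k\rceil$, and let $S$ be the current pattern. Write $S=\{p_1,\dots,p_k\}$ and $S^*=\{p_1^*,\dots,p_k^*\}$, numbered so that two pairs in the same column have the same index. The column of $p_t^*$ is then either the column of $p_t$ or one that $S$ does not use. Thus each
$$S_t=(S\setminus\{p_t\})\cup\{p_t^*\},\qquad 1\le t\le k,$$
is a pattern obtained from $S$ by a swap.

Fix $i\in P$. The differences $d_i(S_t)-d_i(S)$ lie in $\{-1,0,1\}$. They add up to $d_i(S^*)-d_i(S)$, because every pair of $S$ is removed once and every pair of $S^*$ is inserted once. By (4),
$$
\begin{aligned}
\sum_{t=1}^k q^{d_i(S_t)-d_i(S)}
&\le k+\epsilon\bigl(d_i(S^*)-d_i(S)\bigr)+\epsilon^2k\\
&\le k+\epsilon\bigl(D-d_i(S)\bigr)\\
&\le k-1+q^{D-d_i(S)}.
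\end{aligned}
$$
Multiplying by $q^{d_i(S)}$ and summing over $i\in P$, we obtain
$$\sum_{t=1}^k\Phi(S_t)\le(k-1)\Phi(S)+lq^D.$$
The result $S'$ of a greedy swap does at least as well as the average of these $k$ swaps. Therefore
$$\Phi(S')-lq^D\le\Bigl(1-\frac1k\Bigr)\bigl(\Phi(S)-lq^D\bigr).$$

Initially $\Phi\le l2^k$, so after $k^2$ swaps we have $\Phi(\widehat S)-lq^D\le e^{-k}l2^k\le l$. Hence $q^{d_i(\widehat S)}\le\Phi(\widehat S)\le2lq^D$ for every $i\in P$, that is,
$$d_i(\widehat S)\le D+\frac{\log(2l)}{\log q}.$$
Finally, Bernoulli's inequality with $r=1/\epsilon$ gives $\log q\ge\epsilon$. ∎

The term $\log(2l)/\epsilon$ matters only when $k=O(\epsilon^{-2}\log m)$. Since $n\le ck$, in that case there are few enough patterns to try them all.

> **Algorithm 2 (bottleneck score)**
>
> **Input:** $A$, $l$, $k$, and $\epsilon$.
>
> **Step 1:** If $\epsilon^2k<\log(2m)$, try every pattern with its $l$ nearest rows, return the best solution, and stop.
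>
> **Step 2:** For every $u\in U$, start from any pattern and make $k^2$ greedy swaps with $P=P_u$. Call the result $S_u$.
>
> **Step 3:** Return the solution $(P_u,S_u)$ of least bottleneck score.

**THEOREM 2.** *Suppose that $n\le ck$. Algorithm 2 finds a solution of bottleneck score at most $d_{opt}+5\epsilon k$ in time $n^{O(1)}m^{O(1/\epsilon^2)}$. If also $d_{opt}\ge k/c''$, it yields a PTAS with ratio $1+\delta$ and running time $n^{O(1)}m^{O(1/\delta^2)}$ for $0<\delta\le1$.*

*Proof.* If $\epsilon^2k<\log(2m)$, Step 1 returns an optimal solution. Here $n<c\,\epsilon^{-2}\log(2m)$, so the number of patterns is at most $(|\Sigma|+1)^n=m^{O(1/\epsilon^2)}$.

Otherwise $\log(2l)/\epsilon\le\epsilon k$. Also $\epsilon k\ge1$, so $\lceil\epsilon k\rceil\le2\epsilon k$. Let $(P^*,S^*)$ be an optimal solution. By Lemma 1, some $u\in U$ satisfies $\max_{i\in P_u}d_i(S^*)\le d_{opt}+2\epsilon k$. For this $u$, Lemma 2 gives
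$$\max_{i\in P_u}d_i(S_u)\le(d_{opt}+2\epsilon k)+2\epsilon k+\epsilon k=d_{opt}+5\epsilon k.$$

Each greedy swap compares at most $kn|\Sigma|$ values of $\Phi$. These comparisons can be made exactly in polynomial time, since $\epsilon^{-k}\Phi(S)$ is an integer with $O(k\log(2/\epsilon)+\log m)$ bits. There are $k^2$ greedy swaps for each $u$, so the time bound follows from (2). For the last assertion, take $\epsilon=1/\lceil5c''/\delta\rceil$. ∎

## 4. Conclusion

The two approximation schemes of Wang, Lin, and Liu follow from two potential arguments: a squared norm for the rows and a sum of exponentials for the columns. The assumption $k=\Omega(n)$ is used only to bound the running time. The lower bounds on the optimal scores are used only to turn additive errors into ratios. The gain is in the simplicity of the algorithms and their analysis; the exponent of $m$ is still of order $1/\delta^2$.
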